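# The complexity of capacity expansion with multi-period contracts and Markov demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single resource capacity expansion with permanent capacity, a spot market and $L$-period contracts, when the scenario tree is generated by a finite Markov chain. For $L=1$, an optimal first decision can be found in time polynomial in the size of the chain and the horizon. For every fixed $L\ge2$ and all constant prices in an explicit open range, determining the first contract exactly is PSPACE-complete for a finite horizon and EXPTIME-complete for an infinite discounted horizon. The latter result rules out a polynomial-time algorithm unconditionally.

*Keywords:* Capacity expansion; Multi-stage stochastic programming; Contract; Spot market; Computational complexity

## 1. Introduction

A firm facing uncertain demand can own capacity, rent it under a contract, or buy it on the spot market. Taghavi and Huang [12] combined these three sources in one model on a scenario tree. For one-period contracts, they proved total unimodularity and gave primal and dual algorithms that are polynomial in the number of tree nodes. They also pointed out that the model accommodates contracts of any length. However, a scenario tree grows exponentially with the horizon, even when a small Markov chain generates it. In this paper, we ask when the running time can be made polynomial in the size of that chain. We show that this is possible for one-period contracts, and that it fails already for two-period contracts with constant prices.

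The scenario tree model with permanent capacity only was studied by Huang and Ahmed [8], and the three-source model was extended to networks in [13]. For compactly described uncertainty, Dyer and Stougie [4] proved that two-stage stochastic programming is #P-hard, and that a multi-stage version with decision-dependent probabilities is PSPACE-hard; see also [7]. Halman et al. [6] proved #P-hardness of single-item inventory control. We know of no earlier lower bound for the three-source, single resource model under Markov demand.

EXPTIME-completeness is known for queueing network control [11], countdown games [10], budget problems in Markov decision processes [5], and Markov decision processes with a horizon written in binary [2]. These reductions let a controller choose among discrete transitions. Our setting offers no such choice: demand is exogenous, costs are linear, and the hardness persists when capacity is divisible. We therefore carry out the computation in the marginal values of capacity. We borrow the one-dimensional encoding of a Turing machine used for countdown games [9], the simulation of logic by sums and maxima (cf. [2]), and the cumulative variables of inventory theory [14]. The derivation of polynomial lower bounds from the time hierarchy theorem follows [1].

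We use the following notation.

*Parameters:*

- $\xi_t$: state in period $t$ of a Markov chain with $S$ states, rational transition probabilities and a given initial state,
- $d(\xi)$: demand in state $\xi$, an integer between $0$ and $D$,
- $c^p,c^c,c^s$: positive rational unit prices of permanent, contract and spot capacity,
- $L,\ T,\ \beta$: contract length, horizon, and rational discount factor in $(0,1)$.

*Decision variables:*

- $x_t,y_t,z_t$: permanent, contract and spot acquisitions in period $t$, as functions of $\xi_0,\dots,\xi_t$.

No capacity is held initially. Let $X_t=x_0+\dots+x_t$ and $K_t=X_t+y_{t-L+1}+\dots+y_t$, so that $K_t$ is the capacity in place for period $t+1$. The problem is

$$
\begin{aligned}
\text{Min}\quad&\mathbb E\sum_{0\le t<T}\beta^t\,(c^px_t+c^cy_t+c^sz_t)\\
\text{s.t.}\quad&K_{t-1}+z_t\ge d(\xi_t),\qquad x_t,y_t,z_t\in\mathbb Z^+\qquad(0\le t<T).
\end{aligned}\tag{1}
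$$

This is the model of [12] on the tree of histories of the chain. We always take $z_t=(d(\xi_t)-K_{t-1})^+$ and call $(x,y)$ a *plan*.

Fix $L$, $\beta$ and the prices. An instance of the problem ROOT consists of the chain, the demands in binary, a rational $\theta\ge0$, and a horizon that is either written in unary or infinite. The question is whether some optimal plan has $y_0\le\theta$. Our lower bounds assume that

$$
c^c<\min\{(\gamma+\dots+\gamma^L)\,c^s,\ (1-\gamma^L)\,c^p\}\quad\text{for some rational }\gamma\in(0,\beta].\tag{2}
$$

In other words, at some discount factor $\gamma\le\beta$, renewing contracts is the cheapest way to serve a constant demand.

**Theorem 1.**

(a) *If $L=1$, then ROOT is solvable in polynomial time.*

(b) *Let $L\ge2$ and assume (2). If $L=2$, assume also that $(1-\beta^2)c^p<c^c$. Then ROOT is PSPACE-complete for finite $T$ and EXPTIME-complete for $T=\infty$. Both hardness results also hold for the LP relaxation of (1).*

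(c) *If $L=2$ and $(1-\beta^2)c^p>c^c$, then ROOT is in PSPACE even for $T=\infty$.*

For example, $\beta=0.9$ and $(c^p,c^c,c^s)=(12,4,3)$ satisfy the assumptions of (b) for every $L\ge2$, with $\gamma=0.8$. By (c), the price threshold for $L=2$ is sharp unless PSPACE = EXPTIME. It is the point at which owning becomes cheaper than renewing a contract forever.

Dynamic programming for (1) has an exponent linear in $L$. The next theorem shows that this is unavoidable.

**Theorem 2.** *Let $T=\infty$, and let $\ell$ be the input length with demands written in unary. Then ROOT is solvable in time $\ell^{O(L)}$. For every sufficiently large fixed $L$ and all prices satisfying (2), no deterministic multitape Turing machine solves it in time $O(\ell^{L/17})$.*

## 2. Algorithms

We may assume $X_t,y_t\le D$. Then (1) is a Markov decision process with $S(D+1)^L$ states. For $T=\infty$, linear programming solves it in exponential time, and in time $\ell^{O(L)}$ for unary demands. For finite $T$, a depth-first evaluation of the Bellman recursion uses polynomial space. This gives the upper bounds in Theorems 1(b) and 2.

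We will also use a standard rounding argument. Suppose that $x=0$ and put $Y_t=y_0+\dots+y_t$, so that $K_t=Y_t-Y_{t-L}$. Replace every $Y_t$ by $\lfloor Y_t+U\rfloor$, using one uniform $U\in[0,1)$. This keeps $Y$ nondecreasing and rounds each $K_t$ to an adjacent integer without bias. Hence the expected cost is unchanged. Without permanent capacity, the integer and real problems therefore have equal values, also when an integer state or an integer $y_0$ is prescribed.

### 2.1. One-period contracts

**Proof of Theorem 1(a).** Call $0$ and the demand values *levels*. The constraints are $X_{t-1}\le X_t\le K_t$, and we may assume $K_t\le D$. Round every $X_t$ and $K_t$ lying between consecutive levels $e<e'$ up to $e'$ if it exceeds $e+U(e'-e)$, and down to $e$ otherwise. This map is monotone and unbiased, so it preserves feasibility and expected cost.

Together with convexity, this shows that the real cost-to-go is affine in $X$ between levels, and that plans starting at a level need use only levels. Rounding to consecutive integers instead shows that the real and integer costs-to-go agree at integers. They can thus be computed from a decision process with at most $S(S+1)$ states, by backward induction or linear programming.

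The first-period objective is affine in $(X_0,K_0)$ on each cell of the grid of levels. Its minimum, with or without the constraint $K_0-X_0\le\lfloor\theta\rfloor$, is attained at one of $O(S^2)$ explicit integer points. □

### 2.2. Two-period contracts with expensive permanent capacity

**Proof of Theorem 1(c).** Perpetual renewal is strictly cheaper than ownership, so $x=0$. In state $(\xi,y)$, the next contract $y'\in\{0,\dots,D\}$ minimizes $G_\xi(y+y')+W_\xi(y')$. Here $G_\xi$ is the expected spot cost, and $W_\xi$ is convex by the rounding argument.

Let the linear pieces of $G_\xi$ start at $0=e_0<e_1<\cdots$ and have slopes $g_0<g_1<\cdots$. Let $\tau_i$ be the least $y'<D$ with $g_i+W_\xi(y'+1)-W_\xi(y')\ge0$, or $D$ if there is none. The least optimal decision is $y'=\min_i\max\{\tau_i,e_i-y\}$. Hence some optimal policy is described by at most $S(S+1)$ thresholds.

We enumerate these policies, evaluate each by solving a linear system of exponential size, and test the Bellman equations. Integer determinants are computable in polylogarithmic space [3], so all of this takes polynomial space. The optimal values then decide ROOT. □

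## 3. Reductions

### 3.1. Delay circuits

A *delay circuit* has nodes $0,\dots,G-1$ carrying signals $b_g:\mathbb Z\to\{0,1\}$ that vanish for $k\le0$. The source has $b_0(k)=1$ exactly when $k=1$. Every other node satisfies

$$
b_g(k)=b_{f_1}(k-w_1)\circ b_{f_2}(k-w_2),\qquad \circ\in\{\wedge,\vee\},
$$

with integer delays $w_1,w_2\ge3$ written in binary. There are two output nodes, acc and rej, and a time $k^*$ at which exactly one of them equals 1. The circuit *accepts* if that node is acc.

**Lemma 1.** (a) *Fix a deterministic one-tape Turing machine. Given an input of length $n$ and a time bound $\tau\ge n$, one can construct a delay circuit with the same answer, with $G=O(n+\log\tau)$ and $k^*=O(G\tau^2)$. The construction time is polynomial in $n+\log\tau$, with degree independent of the machine.*

(b) *A quantified Boolean formula can be converted in polynomial time into an acyclic delay circuit with the same answer.*

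**Proof.** We first allow all nonnegative delays, provided that the zero-delay arcs form no cycle.

(a) We may assume that the machine halts on its first cell and stays there. Write its configurations consecutively as $\sigma_1\sigma_2\cdots$. Each begins with a separator and has length $W=n+1+2^j$, where $\tau\le2^j<2\tau$. For $k>W+1$, the symbol $\sigma_k$ is a fixed function of $\sigma_{k-W-1},\sigma_{k-W},\sigma_{k-W+1}$.

The indicator signal of a symbol is therefore a disjunction of an initial signal and of constantly many conjunctions of three delayed indicators. These conjunctions vanish for $k\le W+1$. The initial signals consist of $n+2$ delayed copies of the source and a run of $2^j$ blanks. The run is produced by $j$ doubling steps of the form $b(k)\vee b(k-2^i)$. We read the answer at $k^*=\tau W+2$.

(b) Take the formula in prenex form with negations on variables only. Represent an assignment $a\in\{0,1\}^n$ by the time $1+\sum_i a_i2^{i-1}$. The indicator of $a_i=c$ is obtained by delaying the source by $c2^{i-1}$ and doubling with delay $2^{j-1}$ for each $j\ne i$. Zero-delay gates then evaluate the quantifier-free part.

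Eliminate the quantifiers from the inside out, using $b(k)\circ b(k-2^{i-1})$ for variable $i$. The result is correct at assignments whose eliminated variables all equal 1, so we read it at $k^*=2^n$. The negated formula supplies rej.

Finally, number the nodes so that zero-delay arcs go upward, and move time $k$ at node $g$ to $3G(k-1)+3g+1$. An arc from $f$ to $g$ with delay $w$ receives delay $3Gw+3(g-f)\ge3$. One more delay node for each output moves both answers to time $3Gk^*+1$. □

### 3.2. Demand processes

Our demands are driven by a Markov chain of *modes* $m_t$. A mode $m$ has a *window* $[\underline d_m,\overline d_m]$ with nonnegative integer ends, a factor $\beta_m\in(0,\beta]$, and a rate $h_m\in(0,\beta_mc^s)$. We allow $\overline d_m=\infty$, and "no window" means $[0,\infty)$. Put $p_m=\beta_mc^s-h_m$. Let the integer $C$ bound all finite window ends, and let $D=(L+1)C$.

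From mode $m$, demand ceases forever with probability $1-\beta_m/\beta$, after which nothing is bought. Otherwise the next mode is drawn. Independently of that mode, the next demand is $\min\{\overline d_m,D\}$ with probability $h_m/(\beta_mc^s)$, and $\underline d_m$ with the remaining probability. The state $\xi_t$ records the mode and the current demand. Thus $S$ is linear in the number of mode transitions.

Writing $\Gamma_t=\beta_{m_0}\cdots\beta_{m_{t-1}}$, we define the *surcharges*

$$
\sigma^x_m=c^p-\mathbb E\Big[\sum_{t\ge0}\Gamma_th_{m_t}\,\Big|\,m_0=m\Big],\qquad
\sigma^y_m=c^c-\mathbb E\Big[\sum_{0\le t<L}\Gamma_th_{m_t}\,\Big|\,m_0=m\Big],
$$

and the *penalty* of a plan,

$$
\mathbb E\sum_{t\ge0}\Gamma_t\Big(p_{m_t}(\underline d_{m_t}-K_t)^++h_{m_t}(K_t-\overline d_{m_t})^++\sigma^x_{m_t}x_t+\sigma^y_{m_t}y_t\Big).\tag{3}
$$

A plan is *bounded* if $X_t,y_t\le C$ for all $t$.

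**Lemma 2.** *Let $T=\infty$ and let all surcharges be nonnegative. Capping every $X_t$ and $y_t$ at $C$ increases neither cost nor penalty. For bounded plans, cost and penalty differ by a constant.*

**Proof.** First replace each infinite window end by $D$. In mode $m$, the expected discounted spot cost of the next period is

$$
p_m(\underline d_m-K)^++h_m(\overline d_m-K)^+=p_m(\underline d_m-K)^++h_m(K-\overline d_m)^++h_m\overline d_m-h_mK .
$$

Charging the terms $-h_mK$ to the acquisitions that make up $K$ gives (3) plus a constant.

Capping increases no acquisition. It either leaves $K_t$ unchanged or lowers it to a value that is still at least $C$, so it increases no term of (3). A bounded plan has $K_t\le D$, and then it is irrelevant whether an upper end is $D$ or $\infty$. □

Take $\gamma$ as in (2) and put $H=c^c/(1-\gamma^L)<c^p$. A mode is *ordinary* if $\beta_m=\gamma$ and $h_m=(1-\gamma)H$. By (2), this rate is less than $\gamma c^s$, as required.

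We arrange modes in *blocks*, which are finite sequences traversed in order. A block *calls* another with *weight* $\omega$ if the latter follows with probability $\omega/\prod\beta_m$, where the product is over the calling block. With the remaining probability, the process stays forever in an ordinary mode with no window, where the optimal penalty is zero. Thus the optimal penalty from the start of a block is the minimum of its own penalty plus a *continuation*. The continuation is the weighted sum of the optimal penalties of the called blocks, evaluated at the new capacity state.

We say that a construction *encodes* a circuit if there are a convex function $J$ and an integer $0\le\theta_0<C$ such that:

1. every bounded real plan with $y_0=v$ has penalty at least $J(v)$;
2. for $v\in\{\theta_0,\theta_0+1\}$, the infimum of the penalty over integer plans with $y_0=v$ is $J(v)$;
3. $J$ is affine on $[\theta_0,\theta_0+1]$, with a slope $s$ that is positive if the circuit accepts and negative otherwise.

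Set $\theta=\theta_0+\frac12$. By convexity and Lemma 2, all optimal plans have $y_0<\theta$ if the circuit accepts, and $y_0>\theta$ otherwise. Every real plan on the wrong side of $\theta$ costs at least $|s|/2$ more than the best integer plan.

In the constructions below, $\varepsilon$ is the reciprocal of a large integer that depends only on $L$, $\beta$ and the prices.

### 3.3. Two-period contracts

Let $L=2$. We store the signal at time $k$ in the marginal value of permanent capacity at $X=C-k^2$.

We first replace the circuit by a network of nonnegative real signals that vanish for $k\le0$. It has source $u_0=b_0$, and its other nodes have the form

$$
u_g(k)=\bar u_g(k-w_g)^+,\qquad \bar u_g=\sum_f\alpha_{gf}u_f,\qquad w_g\ge1,\qquad\sum_f|\alpha_{gf}|\le2\varepsilon.\tag{4}
$$

For a Boolean gate with inputs $(f_i,w_i)$, $i=1,2$, introduce the nodes

$$
a_i(k)=\varepsilon u_{f_i}(k-w_i+2),\qquad a_i'(k)=\varepsilon a_i(k-1),\qquad q(k)=\varepsilon\,(a_1(k-1)-a_2(k-1))^+.
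$$

Then $\varepsilon(a_1'(k-1)-q(k-1))^+$ equals $\varepsilon^3\min_iu_{f_i}(k-w_i)$, and $\varepsilon(a_2'(k-1)+q(k-1))$ equals $\varepsilon^3\max_iu_{f_i}(k-w_i)$. Using these for $\wedge$ and $\vee$, we obtain $u_g(k)>0$ exactly when $b_g(k)=1$. We add a last node $g^*$ with $w_{g^*}=1$ and $\bar u_{g^*}=\varepsilon(u_{\rm acc}-u_{\rm rej})$.

The slopes of a convex function are monotone, so the signals need a monotone background. Define

$$
\mu_0(k)=\min\{k^+,2\},\qquad \bar\mu_g=\sum_f|\alpha_{gf}|\mu_f,\qquad\mu_g(k)=\bar\mu_g(k-w_g),
$$

all zero for $k\le0$. Induction on $k$ gives $\mu_g(k-1)+u_g(k)\le\mu_g(k)\le\mu_g(k+1)-u_g(k)$ and

$$
\bar\mu_g(k-1)+|\bar u_g(k)|\le\bar\mu_g(k)\le\bar\mu_g(k+1)-|\bar u_g(k)|.\tag{5}
$$

We work with convex functions that vanish on $(-\infty,0]$ and are affine between consecutive integers. Such a function $F$ is determined by its slopes $F[i]=F(i)-F(i-1)$. For a positive integer $a$, define $R_{g,a}$ and $\bar R_{g,a}$ by

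$$
R_{g,a}[i]=\mu_g(\lceil i/a\rceil),\qquad\bar R_{g,a}[i]=\bar\mu_g(\lceil i/a\rceil).
$$

These functions satisfy

$$
R_{0,a}(v)=v^++(v-a)^+,\qquad\bar R_{g,a}=\sum_f|\alpha_{gf}|R_{f,a},\qquad R_{g,a}(v)=\bar R_{g,a}(v-aw_g).\tag{6}
$$

With $w=w_g$, put

$$
\psi_g^+(v)=\bar R_{g,2w}(v-w^2),\qquad\psi_g^-(v)=\bar R_{g,2w}(v-w^2-2w).\tag{7}
$$

Finally, let $F_0^+(Z)=2\max\{Z,0\}$ and $F_0^-(Z)=2\max\{Z-1,0\}$, and let

$$
\bar F_g^\pm=\sum_f|\alpha_{gf}|F_f^{\pm\operatorname{sgn}\alpha_{gf}},\qquad
F_g^\pm(Z)=\min_{v\ge0}\{\psi_g^\pm(v)+\bar F_g^\pm(Z-v)\}.\tag{8}
$$

The minimization in (8) merges the two slope sequences, indexed by $i\ge1$, in increasing order. For integer $Z\ge0$ it has an integer minimizer in $[0,Z]$. Since $\psi_g^\pm[1]=0$, the first $i$ slopes of $F_g^\pm$ depend only on the first $i-1$ slopes of $\bar F_g^\pm$. The recursion is therefore well defined, and all slopes lie in $[0,2]$.

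**Lemma 3.** *For every node $g$ and every $k\ge1$,*

$$
F_g^\pm[k^2]=\mu_g(k)\pm u_g(k),\qquad F_g^\pm[k^2-1]\le\mu_g(k)\le F_g^\pm[k^2+1].
$$

**Proof.** The claim is immediate for the source. For the other nodes we use induction on $k$. We drop the index $g$ and put $j=k-w$. If $j\le0$, then $\mu(k)=u(k)=0$, and the claim holds because $\psi^\pm$ begins with at least $w^2\ge k^2$ zero slopes.

Let $j\ge1$. Put $\nu=\bar\mu(j)=\mu(k)$ and $i=k^2-j^2=2wj+w^2$. By induction,

$$
\zeta^\pm:=\bar F^\pm[j^2]=\nu\pm\bar u(j),\qquad\bar F^\pm[j^2-1]\le\nu\le\bar F^\pm[j^2+1].
$$

By (5) and (7), we have $\psi^+[i]=\nu$ and $\psi^+[i+1]=\bar\mu(j+1)\ge\max\{\nu,\zeta^+\}$. So the first $k^2$ merged slopes can be taken to be the first $j^2$ of $\bar F^+$ and the first $i$ of $\psi^+$. Their maximum is $\max\{\nu,\zeta^+\}=\nu+u(k)$, and at most one of them exceeds $\nu$. This proves the claim for $F^+$.

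Similarly, $\psi^-[i]=\bar\mu(j-1)\le\min\{\nu,\zeta^-\}$ and $\psi^-[i+1]=\nu$. So the first $k^2-1$ merged slopes can be taken to be the first $j^2-1$ of $\bar F^-$ and the first $i$ of $\psi^-$. The least remaining slope is $\min\{\nu,\zeta^-\}=\nu-u(k)$, and at most one remaining slope is below $\nu$. This proves the claim for $F^-$. □

We now realize (6)–(8) with constant prices. By the assumptions of Theorem 1(b), the positive solution $\gamma^*$ of $c^c=(1-\gamma^{*2})c^p$ lies between the $\gamma$ of (2) and $\beta$. As $\gamma$ increases to $\gamma^*$, condition (2) remains true and $\rho=c^p/H$ decreases to 1. We can therefore choose a rational $\gamma<\gamma^*$ satisfying (2) such that

$$
\rho\gamma<\beta,\qquad\rho(1-\gamma)H<\gamma c^s,\qquad(1-\beta\gamma)c^p<c^c.
$$

The following four types of modes are then admissible. Type $\mathsf o$ is the ordinary one.

| Type | $\mathsf o$ | $\mathsf a$ | $\mathsf b$ | $\mathsf r$ |
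|---|---|---|---|---|
| $\beta_m$ | $\gamma$ | $\gamma/\rho$ | $\rho\gamma$ | $\beta$ |
| $h_m/H$ | $1-\gamma$ | $1-\gamma$ | $\rho(1-\gamma)$ | $1-\beta$ |

Each block will have one of the patterns $\mathsf o$, $\mathsf{oo}$, $\mathsf{or}$, $\mathsf{oor}$, $\mathsf{abr}$. Put $H_m=c^p$ for type $\mathsf b$ and $H_m=H$ otherwise. Then $h_m=H_m-\beta_mH_{m'}$ for every successor $m'$ of $m$, and telescoping gives $\sigma^x_m=c^p-H_m$. So permanent capacity has zero surcharge in type $\mathsf b$ and a positive surcharge elsewhere.

All blocks start with the same rate, so $\sigma_m^y=c^c-h_m-\beta_mh_{m'}$. This equals $\gamma(\beta-\gamma)H>0$ in type $\mathsf r$ and in an $\mathsf o$ directly preceding an $\mathsf r$. It equals $c^c-(1-\beta\gamma)c^p>0$ in type $\mathsf b$. In all other cases it is zero.

Let $(X,y)$ denote the permanent capacity and the latest contract on entering a block, and let $(X',y')$ denote them on leaving it. The blocks and their claimed values $\Phi$ are listed below. A dash means no window, negative window ends are replaced by zero, and $\kappa,\kappa'$ are positive constants specified in the proof of Lemma 4.

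| Block | Pattern | Windows | Continuation | Value $\Phi(X,y)$ |
|---|---|---|---|---|
| Source$(e)$ | $\mathsf{or}$ | –, $[C-e,\infty)$ | $0$ | $\kappa(C-e-X)^+$ |
| End$(e)$ | $\mathsf{oor}$ | $[0,C]$, $[C-e,\infty)$, – | $0$ | $\kappa'(y-e)^+$ |
| Walk$(g,a,e)$ | $\mathsf{oo}$ | $[0,C]$, $[C-e,\infty)$ | $\frac2\gamma\bar R_{g,a}(y')$ | $\frac2\gamma\bar R_{g,a}(y-e)$ |
| Buy$(g,\pm)$ | $\mathsf{abr}$ | $[C,\infty)$, $[0,C]$, – | $\frac2\gamma\bar F_g^\pm(C-X')$ | $\frac2\gamma\bar F_g^\pm(C-X-y)$ |
| Sign$(g,\pm)$ | $\mathsf o$ | – | $\psi_g^\pm(y')+\bar F_g^\pm(C-X'-y')$ | $F_g^\pm(C-X)$ |

Equations (6)–(8) express each listed continuation as a nonnegative combination of functions $\Phi$. We use the coefficients as the call weights. Sign calls one Walk and one Buy, each with weight $\gamma/2$. All other blocks have total weight $O(\varepsilon)$, so the probabilities are valid. Only the values $a=2w_g$ occur, and hence $O(G^2)$ blocks suffice.

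**Lemma 4.** *From any block and any state in $[0,C]^2$, every bounded real plan has penalty at least $\Phi(X,y)$. If $X$ and $y$ are integers with $X+y\le C$, an integer plan attains this value.*

**Proof.** We show that the penalty of a block plus its listed continuation is at least $\Phi$. For integer states with $X+y\le C$, we give integer decisions that attain equality and that lead to another such state whenever the block makes calls. Iterating proves the lemma, since $\Phi$ is bounded on $[0,C]^2$ and every block discounts by a factor at most $\beta$.

Number the periods of the block from 1. Let $\eta_i$ be the distance of $K_i$ from its window. Let $\eta$ be the sum of the $\eta_i$ and of all acquisitions with positive surcharge. The penalty of the block is at least $\lambda\eta$ for a constant $\lambda>0$. For small $\varepsilon$, every listed continuation is $\lambda$-Lipschitz in each variable. We will use the identity

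$$
K_2-K_1=x_2+y_2-y.\tag{9}
$$

*Source.* We have $x_1+x_2+y_1+y_2+\eta_2\ge C-e-X$, and any one of these five terms can supply the whole amount. So the claim holds with $\kappa$ equal to the least of their discounted rates.

*End.* By (9), $\eta_1+\eta_2+x_2+y_2\ge y-e$. Starting from $y_1=C-X-y$, any one of these four terms can supply $(y-e)^+$, where $\eta_1$ is used by raising $y_1$. So the claim holds with $\kappa'$ equal to the least of their discounted rates.

*Walk.* By (9), $y'\ge y-e-\eta$, which gives the lower bound. It is attained by $x_1=x_2=0$, $y_1=C-X-y$ and $y_2=(y-e)^+$.

*Buy.* By (9), $x_2\le y+\eta_1+\eta_2$. Hence $X'\le X+y+\eta$, which gives the lower bound. It is attained by $y_1=C-X-y$, $x_2=y$ and no other acquisition.

*Sign.* Here $X'=X+\eta$, and (8) gives the lower bound. It is attained by $x_1=0$ and an integer minimizer $y'\le C-X$ in (8). □

Take $C=(k^*+1)^2$ and start in Sign$(g^*,-)$ with $X=y=0$. By the proof of Lemma 4, conditions 1 and 2 of an encoding hold for

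$$
J(v)=\psi^-_{g^*}(v)+\bar F^-_{g^*}(C-v),\qquad\theta_0=2k^*+1.
$$

By (7) and Lemma 3, the slope of $J$ on $[\theta_0,\theta_0+1]$ is

$$
\psi^-_{g^*}[2k^*+2]-\bar F^-_{g^*}[k^{*2}]=\bar u_{g^*}(k^*)=\varepsilon\,(u_{\rm acc}(k^*)-u_{\rm rej}(k^*)).
$$

Thus the construction encodes the circuit.

### 3.4. Longer contracts

Let $L\ge3$ and $r=\lfloor(L-1)/2\rfloor$. Choose an integer $B\ge2$ with $B^r>k^*$. We store the base-$B$ digits of the circuit time, a vector $a\in\mathcal A=\{0,\dots,B-1\}^r$, in the outstanding contracts.

A *counter network* consists of *tests* $[a_j\le e]$, where $-1\le e<B$, and *gates*. A gate has a shift $w\in\{-B,\dots,B\}^r$ and at most two inputs $f$, with coefficients $\alpha_f\in\{\varepsilon,-\varepsilon,\varepsilon^2\}$. Nodes acquire values at $a\in\mathcal A$ through finitely many applications of the following rules.

- (R1) A test has value 1 if it holds and 0 otherwise.
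- (R2) If $a+w\in\mathcal A$ and every input $f$ has a value $u_f$ at $a+w$, the gate has value $(\sum_f\alpha_fu_f)^+$ at $a$.
- (R3) If $a+w\in\mathcal A$ and every input with $\alpha_f>0$ has value 0 at $a+w$, the gate has value 0 at $a$.

**Lemma 5.** *A delay circuit can be converted into a counter network with $O(rG)$ nodes, preserving acyclicity, with the following property. For $0\le k<B^r$, the counterpart of node $g$ has a value at the digits of $k$, and this value is positive exactly when $b_g(k)=1$.*

**Proof.** Read positive values as true and zero as false. Disjunction is $\varepsilon f_1+\varepsilon f_2$, and conjunction is

$$
\big(\varepsilon^2f_1-\varepsilon(\varepsilon f_1-\varepsilon f_2)^+\big)^+=\varepsilon^2\min\{f_1,f_2\}.
$$

By (R3), a conjunction is false whenever $f_1$ is false, even if $f_2$ has no value. A test is negated by subtracting it from $[a_1\le B-1]$. We can therefore branch on a test and apply a shift within each branch, and only the selected branch needs a value.

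The source is a conjunction of digit tests. A delay $w<B^r$ is implemented by subtracting its digits $w_j$ in turn. At digit $j$ with borrow $c\in\{0,1\}$, test whether $a_j\ge w_j+c$. If so, subtract $w_j+c$ and continue with borrow 0. Otherwise add $B-w_j-c$ and continue with borrow 1. After the last digit, use the input node if the borrow is 0, and the false test $[a_1\le-1]$ otherwise. Larger delays give false. The claim follows by induction on $k$. □

All modes are now ordinary, with common rates $h$ and $p$. Thus $\sigma^y=0$ and $\sigma^x=c^p-H>0$. A permanent unit can be replaced by perpetual renewals without penalty, so we work with $x=0$ and the cumulative variables $Y_t$.

Except at the start, each block has $L$ periods, labelled $-r,\dots,L-1-r$. Its state is the nondecreasing vector $P$ of the previous $L$ values of $Y$. Its decision is the nondecreasing vector $Q$ of the next $L$ values, whose first entry is at least the last entry of $P$. The capacity in period $j$ is $Q_j-P_j$.

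The optimal penalty over real plans is convex in $P$, and it is invariant under adding a constant to all entries. It is also $2L\max\{h,p\}$-Lipschitz in the maximum norm. Indeed, a plan for one state can be translated to start from another, and this changes only its first $L$ capacities.

Let $M=4B$. Define $P(a,v)$ by

$$
P_0=v,\qquad P_{\pm j}=\pm(jM+a_j)\quad(1\le j\le r),
$$

and by $P_{r+1}=(r+1)M$ if $L$ is even. Each node $f$ receives two blocks $f^+$ and $f^-$. We write $V_f^\pm(a,v)$ for their optimal penalties at $P(a,v)$. For tests, we divide by the constants $\kappa^\pm$ defined below, and we divide the call weights accordingly. Periods that are not mentioned have no window.

*Test $[a_j\le e]$.* Block $+$ has window $[LM,\infty)$ in period 0 and $[0,LM-jM-e]$ in period $j$. Block $-$ has window $[LM+jM+e+1,\infty)$ in period $-j$ and $[0,LM]$ in period 0. Neither block makes calls.

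*Gate $g$ with shift $w$.* Periods $\pm j$ have the one-point windows $\{LM\pm w_j\}$, and period $r+1$, if present, has $\{LM\}$. Period 0 has window $[LM,\infty)$ in $g^+$ and $[0,LM]$ in $g^-$. Block $g^\pm$ calls $f^{\pm\operatorname{sgn}\alpha_f}$ with weight $|\alpha_f|$.

We choose $\varepsilon$ so that all probabilities are valid and all continuations are $\lambda$-Lipschitz, where $\lambda=\frac12\gamma^{2L}\min\{h,p,\sigma^x\}$.

**Lemma 6.** *If node $f$ has value $u$ at $a\in\mathcal A$, then $V_f^\pm(a,\cdot)$ is affine on $[0,1]$ with slope $\pm u$.*

**Proof.** Let $a\in\mathcal A$ and $v\in[0,1]$. For a test, block $+$ asks for $Q_0\ge LM+v$ and $Q_j\le LM+a_j-e$. Block $-$ asks for $Q_{-j}\ge LM-a_j+e+1$ and $Q_0\le LM+v$. Since $Q$ is nondecreasing, the penalties are at least

$$
\kappa^+(v+e-a_j)^+\qquad\text{and}\qquad\kappa^-(1-v+e-a_j)^+,
$$

where $\kappa^\pm$ is the smaller discounted rate of the two requirements. A constant vector $Q$ equal to one of the two bounds is feasible and attains this value. This proves the claim for (R1).

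For a gate, let $a'=a+w$. Let $W^\pm(v')$ be the continuation at $P(a',v')$, a convex function on $|v'|\le M+a_1'$. We claim that

$$
V_g^+(a,v)=\min_{v\le v'\le M+a_1'}W^+(v'),\qquad
V_g^-(a,v)=\min_{-M-a_1'\le v'\le v}W^-(v').\tag{10}
$$

For $v'$ in the stated range, the vector $Q=P(a',v')+LM\mathbf 1$ is feasible because $M=4B$, and it meets all windows. This holds even if $a'\notin\mathcal A$.

Conversely, let a feasible $Q$ have largest window violation $\eta$. Move its entries with $j\ne0$ to their targets, and project $Q_0-LM$ onto the stated range. Since $Q_{-1}\le Q_0\le Q_1$, no entry moves by more than $\eta$. The penalty of the block falls by at least $\lambda\eta$, and the continuation rises by at most $\lambda\eta$. This proves (10).

In particular, for all nodes $f$ and all $a\in\mathcal A$, the function $V_f^+(a,\cdot)$ is nondecreasing on $[0,1]$ and $V_f^-(a,\cdot)$ is nonincreasing there.

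We now use induction on the rules. Under (R2), $W^\pm$ is affine on $[0,1]$ with slope $\pm\sum_f\alpha_fu_f$. By convexity and (10), $V_g^\pm$ has slope $\pm(\sum_f\alpha_fu_f)^+$ there. Under (R3), the monotonicity just noted makes $W^+$ nonincreasing and $W^-$ nondecreasing on $[0,1]$. Both minima in (10) are then independent of $v$. □

It remains to start from zero capacity. Let $a^*$ be the digits of $k^*$. The initial block has $2L-r$ periods, and its first period has no window. The other periods have one-point windows, chosen so that for $v\in[0,1]$ they are met by the following values of $Y$:

$$
v,\quad\underbrace{1,\dots,1}_{L-1-r},\quad P(a^*,v)+LM\mathbf 1 .
$$

These windows do not depend on $v$. The block calls ${\rm acc}^+$ and ${\rm rej}^-$, each with weight $\varepsilon$.

Let $J(v)$ be the optimal penalty with $x=0$ and $y_0=v$, which is convex on $[0,\infty)$. For $v\in[0,1]$, a largest violation $\eta$ in the initial block costs at least $2\lambda\eta$ and moves the final state by at most $2\eta$. Hence

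$$
J(v)=\varepsilon V^+_{\rm acc}(a^*,v)+\varepsilon V^-_{\rm rej}(a^*,v)\qquad(0\le v\le1).
$$

Lemmas 5 and 6 give condition 3 of an encoding, with $\theta_0=0$. The rounding argument of Section 2 applies to (3) and gives condition 2. A plan that uses permanent capacity has penalty at least $\sigma^xx_0+J(y_0+x_0)$. This is at least $J(y_0)$, because all slopes of $J$ are at least $s\ge-\lambda\ge-\sigma^x$. So condition 1 holds as well. We may take $C=2LM$, so that $D=O(L^2B)$.

### 3.5. Proofs of the lower bounds

**Proof of Theorem 1(b).** Both constructions take polynomial time. Applied to Lemma 1(a) with an exponential time bound, they prove EXPTIME-hardness for $T=\infty$, for both integer and real plans.

For the acyclic circuits of Lemma 1(b), the slope $s$ is a nonzero integer multiple of $\varepsilon^{O(G)}$. Cutting the horizon at $T$ changes the optimal cost on each side of $\theta$ by at most $\beta^Tc^sD/(1-\beta)$, because all later demand can be served on the spot market. A polynomially large $T$ makes this less than $|s|/4$, so all optimal plans remain on the correct side. This proves PSPACE-hardness. □

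**Proof of Theorem 2.** Let $q=\lfloor(r-1)/4\rfloor$. By the time hierarchy theorem, some language is decidable by a multitape machine in time $O(n^q)$ but not in time $O(n^{q-1})$. A one-tape machine decides it in time $\tau=O(n^{2q})$.

Lemma 1(a) gives $G=O(n)$ and $k^*=O(n^{4q+1})$, so we can take $B=O(n)$. The instance of Section 3.4 then has $S,D=O(n)$, and its probabilities come from a fixed finite set. Thus $\ell=O(n^2)$. The instance is built in time $O(n^c)$, with $c$ independent of $L$.

An $O(\ell^{L/17})$ algorithm would decide the language in time $O(n^c+n^{2L/17})$. Since $q=L/8-O(1)$, this is $O(n^{q-1})$ for large $L$, a contradiction. □

## 4. Conclusion

Under Markov demand, the tree can be eliminated from the running time for one-period contracts. For longer contracts and the prices of Theorem 1(b), it cannot be eliminated for finite horizons unless P = PSPACE, and no polynomial-time algorithm exists for the infinite horizon.

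These bounds concern exact optimization. The cost differences in our instances are very small, so approximation algorithms are not excluded. We have not classified prices outside (2) or on the threshold for $L=2$, and Theorem 1(c) gives only an upper bound.
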